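# From Two Arms to a Convex Body: Competitive Active Learning of Binary Labels under Convex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many binary labels a pool-based active learner needs in order to minimize a convex loss over a convex class in $\mathbb R^d$, with no model for the labels. The loss is bounded and Lipschitz, but its range enters our bounds only logarithmically, and its Lipschitz constant affects only the running time. We give a polynomial-time, fixed-budget algorithm that competes with the best learner for the pool, loss and label distribution at hand. Suppose some proper learner that is correct on all label distributions reaches excess risk $\epsilon$ with $m$ labels on this one. If both labels have probability at least $\kappa$ at every point, our algorithm reaches excess risk $\epsilon$ with $\tilde O(d(m/\kappa+1/\kappa^2))$ labels. With no noise assumption it reaches $3\epsilon$ with $\tilde O(d(m^2+1))$ labels. The factor $d$ cannot be removed from either bound, nor the square from the second. Both results come from one quantity: the rate of label contamination that a near-optimal hypothesis can withstand.

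## 1 Introduction

In pool-based active learning, a learner sees unlabeled points $x_1,\dots,x_n$ and pays for each label it requests. In practice it usually minimizes a convex loss over a convex class. Ganti and Gray (2013) proposed treating the hypotheses of such a class as the arms of a bandit. Their algorithm, LCB-AL, combines importance weighting, confidence bounds and a self-concordant barrier. They left open whether it is consistent and what budget guarantees excess risk $\epsilon$.

The budget question is not particular to one algorithm. Some pools allow exponential savings over passive learning and others allow none. We therefore ask for the budget needed on a given instance, and for one efficient algorithm that comes close to it on all instances.

**Setting.** The class $\mathcal H\subset\mathbb R^d$ is compact and convex, with nonempty interior. For each $i$ and $y\in\{\pm1\}$, the loss $\ell_i(h,y)\in[0,L_{\max}]$ is convex and $G$-Lipschitz in $h\in\mathcal H$. The main example is $\ell_i(h,y)=L(y\langle h,x_i\rangle)$, with $L$ the logistic, hinge, squared or exponential loss.

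A *law* is a vector $\eta\in[-1,1]^n$. Each query to $x_i$ returns an independent label with mean $\eta_i$. Labels that are fixed once and for all correspond to $\eta\in\{\pm1\}^n$. The law has *noise at least $\kappa$* if $|\eta_i|\le1-2\kappa$ for all $i$. Writing $\ell_i(h,y)=a_i(h)+y\,b_i(h)$, the risk and excess risk are

$$R_\eta(h)=\frac1n\sum_i\big(a_i(h)+\eta_ib_i(h)\big),\qquad \mathcal E_\eta(h)=R_\eta(h)-\min_{\mathcal H}R_\eta .$$

Both are convex in $h$. In $\eta$, the risk is affine and the excess risk is convex. We call $h$ *$\epsilon$-optimal* for $\eta$ if $\mathcal E_\eta(h)\le\epsilon$. Throughout,

$$0<\epsilon\le L_{\max},\qquad 0<\delta\le\tfrac1{16},\qquad \lambda=\log\tfrac1\delta,\qquad \Lambda=\log\tfrac{200L_{\max}}\epsilon,$$

and $\tilde O$ hides factors polynomial in $\lambda$ and $\Lambda$.

All learners return elements of $\mathcal H$. A learner is *$(\epsilon,\delta)$-correct* on a law if, under that law, the probability that it returns a hypothesis that is not $\epsilon$-optimal is at most $\delta$. It *uses $m$ labels on $\eta$* if, under $\eta$, it stops within $m$ queries with probability at least $3/4$. Let $m^*(\eta,\epsilon)$ be the least $m$ used on $\eta$ by a learner that is $(\epsilon,\delta)$-correct on all laws. This competitor may be designed with knowledge of $\eta$ and has unlimited computing time.

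**Contributions.** We define $(\epsilon,\gamma)$-stability of a law under label contamination of rate $\gamma$, and prove the following.

1. If $\eta$ is $(\epsilon,\gamma)$-stable, a polynomial-time algorithm finds a $3\epsilon$-optimal hypothesis with $\tilde O(d/\gamma^2)$ labels (Theorem 3).
2. If $\eta$ is not $(\epsilon,\gamma)$-stable, then $m^*(\eta,\epsilon)=\Omega(1/\gamma)$. With noise at least $\kappa\ge12\gamma$, failure of $(\epsilon/3,\gamma)$-stability already forces $m^*(\eta,\epsilon)=\Omega(\kappa/\gamma^2)$ (Theorem 4).
3. Hence the algorithm is within a factor $\tilde O(d)$ of $m^*+1$ when the noise is at least a constant. On every law it is quadratically competitive, up to $\tilde O(d)$ and a factor 3 in accuracy (Theorem 5). Both the factor $d$ and the square are necessary (Proposition 1).

We assume no realizability, smoothness, curvature or bound on a disagreement coefficient. Like LCB-AL, our algorithm spends a given budget and does not certify its output. It is a different algorithm, and we prove nothing about LCB-AL itself.

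Section 2 explains the bandit view behind the algorithm, and Section 3 proves the bounds. Section 4 discusses earlier work. Section 5 gives examples and proves tightness.

## 2 From two arms to a convex body

### 2.1 Which arms are hard to tell apart?

The labels affect $R_\eta(h)-R_\eta(h')$ only through the differences $b_i(h)-b_i(h')$. Put

$$\rho(h,h')=\frac1n\sum_i|b_i(h)-b_i(h')|.$$

This pseudometric can be computed without labels. If we query points in proportion to its summands, each label gives an unbiased estimate of the risk difference, with random part at most $\rho(h,h')$ in absolute value. So, up to tolerance $\epsilon$, comparing $h$ with a minimizer $h^*$ of $R_\eta$ is a two-armed problem that $O(\Theta^2)$ labels solve, where

$$\Theta=\sup_{h\in\mathcal H}\frac{\rho(h,h^*)}{\mathcal E_\eta(h)+\epsilon}.\tag{1}$$

In a bandit with unrelated arms, the costs of these comparisons add up. We will see that a convex body of arms costs only $\tilde O(d)$ times the largest one, although each pair has its own best sampling distribution.

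The quantity that also handles noiseless laws is a relative of $1/\Theta$. The law $(1-\gamma)\eta+\gamma\zeta$ describes an oracle that, with probability $\gamma$, answers according to $\zeta$.

**Definition 1.** Let $0<\gamma\le1/2$. The law $\eta$ is *$(\epsilon,\gamma)$-stable* if, for every $\zeta\in[-1,1]^n$, the two laws $(1-\gamma)\eta\pm\gamma\zeta$ have a common $\epsilon$-optimal hypothesis.

### 2.2 How can one label rule out a region?

We keep a log-concave distribution over the arms and estimate a subgradient at its mean. An exponential-weights update with this estimate moves the distribution but need not make it narrower. Labels can then be wasted on directions that do not matter.

Stability supplies what is missing. A stable problem has a hypothesis that is nearly optimal for all slightly perturbed laws at once. Each perturbed law has its own subgradient, so this hypothesis lies, approximately, in a whole family of half-spaces. Their intersection is a convex cone, described by a linear function plus a small multiple of a seminorm. We add this seminorm to the update.

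Under a log-concave distribution, the mean of the seminorm is comparable to the noise of a well-chosen importance-weighted estimate. The seminorm lowers the partition function at first order in the step size, whereas the noise raises it only at second order. This gives steady progress without any knowledge of the curvature or the sublevel sets of the risk.

| Bandit ingredient | Its role here |
|---|---|
| Arms | Points of $\mathcal H$ |
| Pulled arm | Mean of a log-concave distribution |
| Local norm of a barrier | Norm given by its covariance |
| Confidence width | Seminorm that covers perturbed laws |

*Table 1: The bandit ingredients of the algorithm.*

### 2.3 Outline of CONE-AL

**Algorithm 1 (CONE-AL).** The input is $\epsilon,\gamma,\delta$. Set

$$r=\tfrac{\gamma}{400},\quad \epsilon_0=\tfrac{\epsilon}{200},\quad \theta=\tfrac r{60000},\quad T=\Big\lceil\tfrac{40d\Lambda}{\theta r}\Big\rceil,\quad k=\big\lceil2\log\tfrac2\delta\big\rceil,\quad q=\Big\lceil\tfrac{72}{r^2}\log\tfrac{4k}\delta\Big\rceil .$$

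*Runs.* Perform $k$ independent runs. In each, let $\pi_1$ be uniform on $\mathcal H$ and do the following for $t=1,\dots,T$.

1. Let $\mu_t$ and $\Sigma_t$ be the mean and covariance of $\pi_t$. Find $h_t\in\mathcal H$ and a matrix $\hat\Sigma_t$ such that, with $\|g\|_t=(g^\top\hat\Sigma_tg)^{1/2}$,
$$\tfrac12\Sigma_t\preceq\hat\Sigma_t\preceq2\Sigma_t,\qquad |\langle g,h_t-\mu_t\rangle|\le\tfrac r{200}\|g\|_t\ \text{ for all }g.\tag{2}$$
2. Take subgradients $g_i^\pm$ of $\ell_i(\cdot,\pm1)$ at $h_t$, of Euclidean norm at most $G$. Put
$$c=\frac1n\sum_i\frac{g_i^++g_i^-}2,\qquad z_i=\frac{g_i^+-g_i^-}2,\qquad S_t=\|c\|_t+\frac1n\sum_i\|z_i\|_t .$$
3. Draw $I$ with probabilities $p_i=\frac1{2n}+\frac{\|z_i\|_t}{2\sum_j\|z_j\|_t}$, or uniformly if all $z_j$ vanish. Query its label $Y$ and set
$$\hat g_t=c+\frac{(1-\gamma)Yz_I}{np_I}.$$
4. Define
$$W_t(v)=|\langle c,v\rangle|+\frac1n\sum_i|\langle z_i,v\rangle|,\qquad \phi_t(u)=4\langle\hat g_t,u-h_t\rangle+rW_t(u-h_t).$$
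5. With $w_t=\theta r/(rS_t+360\epsilon_0)$, let $\pi_{t+1}\propto\pi_t\,e^{-w_t\phi_t}$.

The run's candidate is $h_\tau$, where $\tau$ is uniform on $\{1,\dots,T\}$.

*Duels.* The first candidate is the incumbent $h$, and each other candidate $h'$ challenges it in turn. Put $f_i=b_i(h)-b_i(h')$ and $\rho=\rho(h,h')$. Draw $q$ indices $I_j$ independently with probabilities $|f_i|/(n\rho)$, query their labels $Y_j$, and compute

$$\hat\Gamma=\frac1n\sum_i\big(a_i(h)-a_i(h')\big)+\frac{(1-\gamma)\rho}q\sum_{j=1}^qY_j\operatorname{sign}f_{I_j}.$$

If $\rho=0$, make no queries and omit the second sum. The challenger becomes the incumbent if $\hat\Gamma>r\rho/6$. Return the last incumbent.

## 3 Bounds on the label complexity

Each $\phi_t$ is convex, so each $\pi_t$ is log-concave, and so are its one-dimensional marginals. We need two known results about such distributions.

**Theorem 1** (Lovász and Vempala, 2007, Section 5). *A real log-concave variable $X$ with mean $0$ and variance $1$ has density at most $1$, and $\Pr(|X|>s)\le e^{1-s}$ for all $s\ge0$.*

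Integrating these bounds gives $\mathbb E|X-a|\ge\int_0^{1/2}(1-2s)\,ds$ and $\mathbb E|X|^j\le e\,j!$. Therefore

$$\mathbb E|X-a|\ge\tfrac14\ \text{ for all }a,\qquad \mathbb Ee^{sX}\le1+2es^2\le e^{6s^2}\ \text{ for }|s|\le\tfrac12.\tag{3}$$

**Theorem 2** (Lovász and Vempala, 2006, 2007). *Let a convex body in $\mathbb R^d$ be given by a membership oracle and lie between known concentric balls of radii $D_0\le D_1$. Let $V$ be convex and $K$-Lipschitz on it, and given by a value oracle. One can sample within total variation $\nu$ of the density proportional to $e^{-V}$ in time polynomial in $d$, $1/\nu$, $\log(D_1/D_0)$ and $\log(2+KD_1)$.*

Running times count oracle calls and real arithmetic operations. We assume that $\mathcal H$ is given as in Theorem 2, and that we have value and subgradient oracles for the losses.

### 3.1 From pairs of laws to a cube of laws

Stability only asks that opposite perturbations share a good hypothesis. This is enough to make one hypothesis good for all of them.

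**Lemma 1.** *Let $\eta^0+[-s,s]^n$ be a cube of laws, and let $h^0$ minimize $R_{\eta^0}$. Suppose that for each $\xi\in[-s,s]^n$ the laws $\eta^0\pm\xi$ have a common $\epsilon$-optimal hypothesis. Then for all $h\in\mathcal H$, $\xi\in[-s,s]^n$ and $\alpha\in[0,1]$:*

1. $\mathcal E_{\eta^0+\xi}(h)\le2\mathcal E_{\eta^0}(h)+2\epsilon$;
2. $\mathcal E_{\eta^0+\alpha\xi}(h^0)\le2\alpha\epsilon$;
3. $\alpha s\,\rho(h,h^0)\le\mathcal E_{\eta^0}(h)+2\alpha\epsilon$.

*Proof.* Let $h'$ be $\epsilon$-optimal for both $\eta^0\pm\xi$. Since the risk is affine in the law,

$$R_{\eta^0+\xi}(h)-R_{\eta^0+\xi}(h')=2\big[R_{\eta^0}(h)-R_{\eta^0}(h')\big]-\big[R_{\eta^0-\xi}(h)-R_{\eta^0-\xi}(h')\big]\le2\mathcal E_{\eta^0}(h)+\epsilon.$$

Adding $\mathcal E_{\eta^0+\xi}(h')\le\epsilon$ proves (1) of the lemma. Part (2) follows from part (1) at $h=h^0$ and convexity of the excess risk in the law. For part (3), take $\xi_i=s\operatorname{sign}(b_i(h^0)-b_i(h))$. Then

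$$\alpha s\,\rho(h,h^0)-\mathcal E_{\eta^0}(h)=R_{\eta^0+\alpha\xi}(h^0)-R_{\eta^0+\alpha\xi}(h)\le2\alpha\epsilon.\qquad\square$$

### 3.2 Analysis of one run

In this subsection $\eta$ is $(\epsilon,\gamma)$-stable and (2) holds in every round. Put $\bar\eta=(1-\gamma)\eta$ and $\Delta=\mathcal E_{\bar\eta}$, and let $\bar h$ minimize $R_{\bar\eta}$.

Apply Lemma 1 with $\eta^0=\bar\eta$, $s=\gamma$ and $\alpha=1/400$. It shows that $\bar h$ is $\epsilon_0$-optimal for every law in the cube $Q=\bar\eta+[-r,r]^n$, and that

$$r\rho(h,\bar h)\le\Delta(h)+\epsilon_0\qquad\text{for all }h\in\mathcal H.\tag{4}$$

Define

$$U=\Big(1-\frac{\epsilon_0}{L_{\max}}\Big)\bar h+\frac{\epsilon_0}{L_{\max}}\mathcal H .$$

By convexity, every $u\in U$ is $2\epsilon_0$-optimal for every law in $Q$. Also $\operatorname{vol}U=e^{-d\Lambda}\operatorname{vol}\mathcal H$.

We first show that the update does little harm to $U$. Let $\mathbb E_t$ denote expectation given everything before step 3 of round $t$.

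**Lemma 2.** *For every $u\in U$, $\ \mathbb E_t\phi_t(u)\le9\epsilon_0-\Delta(h_t)$.*

*Proof.* For any law $\eta'$, the vector $c+\frac1n\sum_i\eta_i'z_i$ is a subgradient of $R_{\eta'}$ at $h_t$. For $\eta'=\bar\eta$ this vector equals $\mathbb E_t\hat g_t$. Put

$$v=u-h_t,\qquad A=\langle\mathbb E_t\hat g_t,v\rangle,\qquad N=\frac1n\sum_i|\langle z_i,v\rangle|.$$

Apply the subgradient inequality to $\bar\eta$, and then to the law in $Q$ with coordinates $\bar\eta_i+r\operatorname{sign}\langle z_i,v\rangle$. This gives

$$A\le2\epsilon_0-\Delta(h_t),\qquad A+rN\le2\epsilon_0 .$$

Since $A\le2\epsilon_0$, we have $|A|\le4\epsilon_0-A$. We also have $|\langle c,v\rangle|\le|A|+N$. Hence

$$rW_t(v)\le r|A|+2rN\le r(4\epsilon_0-A)+2(2\epsilon_0-A).$$

Consequently

$$\mathbb E_t\phi_t(u)=4A+rW_t(v)\le(2-r)A+4(1+r)\epsilon_0\le(8+2r)\epsilon_0-(2-r)\Delta(h_t).$$

The claim follows because $r\le1/2$. $\square$

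Next we show that the update removes mass from a typical arm, whatever label is returned.

**Lemma 3.** *For every outcome of the query in round $t$,*

$$\log\mathbb E_{u\sim\pi_t}e^{-w_t\phi_t(u)}\le-\tfrac1{10}\,r\,w_tS_t .$$

*Proof.* Drop the index $t$, let $v=u-h_t$, and take all expectations over $u\sim\pi_t$. By (2), the standard deviation of $\langle g,v\rangle$ lies between $\|g\|/\sqrt2$ and $\sqrt2\|g\|$. Thus (2) and (3) give

$$\mathbb E|\langle g,v\rangle|\ge\|g\|/6,\qquad \mathbb E\langle g,v\rangle^2\le3\|g\|^2 .$$

Summing the first bound, and using Minkowski's inequality with the second, we get $\mathbb EW(v)\ge S/6$ and $\mathbb EW(v)^2\le3S^2$.

The choice of $p$ ensures $\|z_I\|/(np_I)\le\frac2n\sum_j\|z_j\|$, so $\|\hat g\|\le2S$. The choice of $w$ ensures $wS\le\theta$.

Write $w\phi=X+V$, where $X=4w\langle\hat g,v\rangle$ and $V=wrW(v)\ge0$. Then $|\mathbb EX|\le rwS/25$ and $\operatorname{Var}X\le128w^2S^2$. The standard deviation of $2X$ is below $1/2$, so (3) yields

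$$\tfrac12\log\mathbb Ee^{-2X}\le-\mathbb EX+12\operatorname{Var}X\le\tfrac1{25}rwS+1536w^2S^2 .$$

From $e^{-2V}\le1-2V+2V^2$ we obtain

$$\tfrac12\log\mathbb Ee^{-2V}\le-\mathbb EV+\mathbb EV^2\le-\tfrac16rwS+w^2S^2 .$$

By the Cauchy–Schwarz inequality, $\log\mathbb Ee^{-X-V}$ is at most the sum of these two bounds. Since $wS\le r/60000$, the sum is at most

$$rwS\Big(\frac1{25}-\frac16+\frac{1537}{60000}\Big)\le-\frac{rwS}{10}.\qquad\square$$

**Lemma 4.** *The candidate of a run satisfies $\Delta(h_\tau)\le45\epsilon_0$ with probability at least $1/2$.*

*Proof.* Let

$$Z=\frac1{\operatorname{vol}\mathcal H}\int_{\mathcal H}\exp\Big(-\sum_{t=1}^Tw_t\phi_t(u)\Big)du=\prod_{t=1}^T\mathbb E_{\pi_t}e^{-w_t\phi_t}.$$

Lemma 3 gives $\log Z\le-\sum_trw_tS_t/10$. Restricting the integral to $U$ and applying Jensen's inequality gives

$$\log Z\ge-d\Lambda-\sum_tw_t\,\frac1{\operatorname{vol}U}\int_U\phi_t(u)\,du .$$

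The weight $w_t$ is fixed before the query of round $t$, and all terms are bounded. Taking expectations and using Lemma 2,

$$\mathbb E\sum_{t=1}^Tw_t\Big(\frac{rS_t}{10}+\Delta(h_t)-9\epsilon_0\Big)\le d\Lambda .$$

The $t$-th summand equals $\theta rF_t$, where

$$F_t=\frac{rS_t/10+\Delta(h_t)-9\epsilon_0}{rS_t+360\epsilon_0}.$$

We always have $F_t\ge-1/40$, and $F_t\ge1/10$ when $\Delta(h_t)>45\epsilon_0$. Therefore

$$\frac1{10}\Pr\big(\Delta(h_\tau)>45\epsilon_0\big)-\frac1{40}\le\mathbb EF_\tau\le\frac{d\Lambda}{\theta rT}\le\frac1{40}.\qquad\square$$

### 3.3 The budget of CONE-AL

**Theorem 3.** *CONE-AL makes $O\big(\lambda(d\Lambda+\lambda)/\gamma^2\big)$ queries, with an absolute implied constant. If $\eta$ is $(\epsilon,\gamma)$-stable, then with probability at least $1-\delta$ its output is $3\epsilon$-optimal for $\eta$. It can be implemented in time polynomial in $n$, $d$, $1/\gamma$, $\lambda$, $\Lambda$, $\log(D_1/D_0)$ and $\log(2+GD_1/\epsilon)$.*

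*Proof.* The number of queries is at most $k(T+q)$, which has the stated order.

*Implementation.* Only step 1 needs comment. Since $np_i\ge1/2$ and $w_t\le1/\epsilon_0$, the function $\sum_{s<t}w_s\phi_s$ is $O(TG/\epsilon)$-Lipschitz. So Theorem 2 applies to $\pi_t$.

Let $h_t$ and $\hat\Sigma_t$ be the empirical mean and covariance of $J$ samples. Suppose first that the samples are exact, and use coordinates in which $\pi_t$ is isotropic. The empirical mean then has expected squared error $d/J$. By Theorem 1, the empirical second-moment matrix has expected squared Frobenius error $O(d^2/J)$. By Markov's inequality, $J=\operatorname{poly}(d,1/r,T)$ makes (2) fail with probability at most $1/(200T)$. Sampling with $\nu=1/(200TJ)$ adds at most the same amount.

Consider an ideal run that substitutes $\mu_t$ and $\Sigma_t$ whenever (2) fails. Lemma 4 applies to it, and it coincides with the real run with probability at least $0.99$. Each real candidate therefore has $\Delta\le45\epsilon_0$ with probability at least $0.49$. With probability at least $1-0.51^k\ge1-\delta/2$, some candidate does.

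*Duels.* The statistic $\hat\Gamma$ is unbiased for $\Gamma=\Delta(h)-\Delta(h')$. By Hoeffding's inequality,

$$\Pr\big(|\hat\Gamma-\Gamma|>r\rho/6\big)\le2e^{-qr^2/72}\le\delta/(2k).$$

Assume that no duel has such a deviation. A replacement then implies $\Gamma>0$, so the incumbent's value of $\Delta$ never increases. If there is no replacement, then (4) and the triangle inequality give

$$\Delta(h)-\Delta(h')\le\frac{r\rho(h,h')}3\le\frac{\Delta(h)+\Delta(h')+2\epsilon_0}3,$$

that is, $\Delta(h)\le2\Delta(h')+\epsilon_0$. Hence the output $\hat h$ satisfies $\Delta(\hat h)\le91\epsilon_0\le\epsilon/2$.

Finally, $\eta=\bar\eta+\gamma\eta$. Part (1) of Lemma 1 gives $\mathcal E_\eta(\hat h)\le2\Delta(\hat h)+2\epsilon\le3\epsilon$. $\square$

### 3.4 Competing with every learner

We now show that any learner that uses few labels forces the law to be stable. Write $\mathrm{kl}(\eta_i,\eta_i')$ for the Kullback–Leibler divergence between labels with these means.

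**Lemma 5.** *Suppose a learner uses $m$ labels on $\eta$ and is $(\epsilon,\delta)$-correct on $\eta'$ and $\eta''$. Suppose also that $\mathrm{kl}(\eta_i,\eta'_i)\le K$ and $\mathrm{kl}(\eta_i,\eta''_i)\le K$ for all $i$. If $mK<\lambda/8$, then $\eta'$ and $\eta''$ have a common $\epsilon$-optimal hypothesis.*

*Proof.* Suppose they do not, so that every output is wrong for at least one of them. For one of the two, say $\eta'$, the following event then has probability at least $3/8$ under $\eta$: the learner stops within $m$ queries, and its output is not $\epsilon$-optimal for $\eta'$. Under $\eta'$ this event has probability at most $\delta$.

By the chain rule, the divergence between the transcripts of the first $m$ queries is at most $mK$. By data processing it is at least $\frac38\lambda-\log2$. This is at least $\lambda/8$ because $\delta\le1/16$, a contradiction. $\square$

**Theorem 4.** *Let $0<\gamma\le1/2$. Suppose a learner uses $m$ labels on $\eta$ and is $(\epsilon,\delta)$-correct on all laws within $\ell_\infty$ distance $12\gamma$ of $\eta$.*

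*(a) If $\eta$ has noise at least $\kappa\ge12\gamma$ and is not $(\epsilon/3,\gamma)$-stable, then $m\ge\kappa\lambda/(1152\gamma^2)$.*

*(b) If $\eta$ is any law that is not $(\epsilon,\gamma)$-stable, then $m\ge\lambda/(16\gamma)$.*

*Proof.* (a) For $|\xi_i|\le s\le\kappa$, bounding the divergence by the $\chi^2$ divergence gives

$$\mathrm{kl}(\eta_i,\eta_i+\xi_i)\le\frac{\xi_i^2}{1-(\eta_i+\xi_i)^2}\le\frac{s^2}\kappa.\tag{5}$$

Take $s=12\gamma$. If $m<\kappa\lambda/(1152\gamma^2)$, then $ms^2/\kappa<\lambda/8$. By Lemma 5, the cube $\eta+[-s,s]^n$ satisfies the hypothesis of Lemma 1.

Part (2) of that lemma, with $\alpha=1/6$, shows that a minimizer of $R_\eta$ is $\epsilon/3$-optimal throughout $\eta+[-2\gamma,2\gamma]^n$. This cube contains every law $(1-\gamma)\eta\pm\gamma\zeta$. So $\eta$ is $(\epsilon/3,\gamma)$-stable.

(b) Under $(1-\gamma)\eta\pm\gamma\zeta$, every label has at least $1-\gamma$ times its probability under $\eta$. Each divergence is thus at most $-\log(1-\gamma)\le2\gamma$. If $m<\lambda/(16\gamma)$, Lemma 5 shows that $\eta$ is $(\epsilon,\gamma)$-stable. $\square$

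We can now state the main result. Given a budget $B$, run CONE-AL with accuracy parameter $\epsilon/3$ and

$$\gamma=\big(C_1\lambda(d\Lambda+\lambda)/B\big)^{1/2},$$

where the absolute constant $C_1$ is large enough that it makes at most $B$ queries. This choice requires no knowledge of $\eta$, $\kappa$ or $m^*$.

**Theorem 5.** *There is an absolute constant $C$ such that, for every pool, class and loss as in Section 1, CONE-AL with budget $B$ returns an $\epsilon$-optimal hypothesis with probability at least $1-\delta$ in each of the following cases.*

*(a) The law $\eta$ has noise at least $\kappa>0$, and*

$$B\ge C(d\Lambda+\lambda)\Big(\frac{m^*(\eta,\epsilon)}\kappa+\frac\lambda{\kappa^2}\Big).$$

*(b) The law $\eta$ is arbitrary, and*

$$B\ge C(d\Lambda+\lambda)\Big(\frac{m^*(\eta,\epsilon/3)^2}\lambda+\lambda\Big).$$

*Proof.* Take $C$ large compared with $C_1$. In case (a) we then have $12\gamma\le\kappa$ and $1152\gamma^2m^*(\eta,\epsilon)<\kappa\lambda$. In case (b) we have $\gamma\le1/2$ and $16\gamma\,m^*(\eta,\epsilon/3)<\lambda$. In both cases Theorem 4 shows that $\eta$ is $(\epsilon/3,\gamma)$-stable, and Theorem 3 applies. $\square$

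The proof uses the competitor's correctness only within distance $12\gamma$ of $\eta$. So Theorem 5 also holds against learners, including fixed-budget learners, that are told in advance that the law lies in this neighborhood.

## 4 Related Work

Importance weighting for general losses is due to Beygelzimer, Dasgupta and Langford (2009), whose label bounds involve a disagreement coefficient and the slope asymmetry of the loss. Hanneke and Yang (2012) use surrogate losses to control classification error, which is a different objective. Least squares, $\ell_p$ regression and logistic regression have worst-case bounds based on leverage scores and Lewis weights (Chen and Price, 2019; Mai, Musco and Rao, 2021; Musco et al., 2022). These results do not compare with the best learner for a given instance. For the zero-one loss, Hanneke (2025) determined the minimax leading term, and Katz-Samuels et al. (2021) obtained instance-dependent bounds from combinatorial bandits.

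The closest results are two competitive bounds. Price and Zhou (2023) treat binary classes under the zero-one loss, when $\epsilon$ is at least a constant multiple of the best error. They lose a factor of about $\log|\mathcal H|$, in time polynomial in $|\mathcal H|$. Zhou, Price and Nguyen (2025) treat well-specified logistic regression with $\tilde O(d^2m^{32})$ labels, where $m$ is the optimal budget at a constant-factor smaller error. Both compare with the minimax learner for a restricted family of laws, and their objectives differ from ours, so their results and ours are formally incomparable. We know of no earlier competitive guarantee for agnostic learning with general convex losses.

Several ingredients are borrowed.

- Treating hypotheses as arms, and choosing queries to control variance with a floor on the probabilities, follows Ganti and Gray (2013).
- Without the term $W_t$, the mean of $\pi_t$ follows the regularized leader for the entropic barrier of Bubeck and Eldan (2015). This is a self-concordant barrier of the kind used by Abernethy, Hazan and Rakhlin (2008).
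- The volume argument is the usual one for continuous exponential weights (Cover, 1991) and randomized cutting planes (Bertsimas and Vempala, 2004).
- Jambulapati et al. (2023) sample summands according to their moments under a log-concave measure, in order to sparsify known sums of norms.
- Lemma 5 is the standard bandit change of measure (Kaufmann, Cappé and Garivier, 2016). Stability plays the role of a modulus of continuity, as in the local minimax theory of Zhu et al. (2016), whose adaptive algorithm is one-dimensional and uses Gaussian gradient noise.

The new step is the seminorm in the update. It converts stability into progress at the scale of the sampling noise.

## 5 Examples

We have run no experiments. This section evaluates the bounds in some cases of interest.

### 5.1 Explicit budgets

**Corollary 1.** *Let $h^*$ minimize $R_\eta$, let $\Theta$ be as in (1), and put $M=\frac1n\sum_i\max_y\ell_i(h^*,y)$. With a suitable $\gamma$, CONE-AL finds a $3\epsilon$-optimal hypothesis, with probability at least $1-\delta$, using*

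$$O\Big(\lambda(d\Lambda+\lambda)\big(1+\min\{\Theta,M/\epsilon\}^2\big)\Big)$$

*labels. If $\eta$ has noise at least $\kappa>0$ and $\Theta>2/\kappa$, then $m^*(\eta,\epsilon)\ge\kappa\lambda\Theta^2/32$.*

*Proof.* Let $\eta'=(1-\gamma)\eta+\gamma\zeta$. For every $h$, the difference $R_{\eta'}(h^*)-R_{\eta'}(h)$ is at most $2\gamma\rho(h,h^*)-\mathcal E_\eta(h)$. It is also at most $\gamma R_\zeta(h^*)\le\gamma M$. So $\eta$ is $(\epsilon,\gamma)$-stable whenever $2\gamma\Theta\le1$ or $\gamma M\le\epsilon$, and Theorem 3 applies.

For the lower bound, take $s\in(2/\Theta,\kappa]$. If $m^*s^2/\kappa<\lambda/8$, then (5), Lemma 5 and part (3) of Lemma 1 give $\Theta\le2/s$, a contradiction. Now let $s$ decrease to $2/\Theta$. $\square$

Under constant noise, and once $\Theta$ exceeds a constant, the label complexity therefore lies between the cost $\Theta^2$ of the hardest two-armed comparison and $\tilde O(d)$ times that cost.

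The bound in terms of $M$ depends only on the average loss of one hypothesis, rather than on $L_{\max}$. For the exponential loss, $M=\frac1n\sum_ie^{|\langle h^*,x_i\rangle|}$, however large the loss becomes elsewhere in $\mathcal H$. Since $M\le L_{\max}$, the excess pool risk can be driven to zero on every law by increasing the budget.

For the hinge loss with predictions in $[-1,1]$, the triangle inequality gives $\rho(h,h^*)\le R_\eta(h)+R_\eta(h^*)$. Hence $\Theta\le\max\{1,2R_\eta(h^*)/\epsilon\}$. When the best risk is $O(\epsilon)$ and $\delta$ is constant, $O(d\log(2/\epsilon))$ labels suffice on any pool.

### 5.2 The dimension and the square are necessary

**Proposition 1.** *Let $d\ge1$, $\epsilon\le1/400$ and $0\le\kappa\le\epsilon/48$. There is a problem with $L_{\max}=1$, and a family of laws with noise at least $\kappa$, such that:*

1. *every law in the family is $(\epsilon,\epsilon)$-stable and has $m^*(\eta,\epsilon/3)=O(\lambda/\epsilon)$;*
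2. *every learner with budget $B\le d/(240000\,\epsilon^2)$ has excess risk above $3\epsilon$, with probability at least $1/4$, on some law in the family.*

*Proof.* Let $\mathcal H=[-1,1]^d$, and split the pool into $d$ large blocks of equal size. For a point in block $j$, put $\ell_i(h,y)=(1-yh_j)/2$. The family consists of the laws $\eta=(1-2\kappa)\bar y$ with $\bar y\in\{\pm1\}^n$.

*Part 1.* Stability follows from $M\le1$, as in Corollary 1. The competitor for $\bar y$ queries $\lceil48\log(2/\delta)/\epsilon\rceil$ uniformly random points. If at most an $\epsilon/12$ fraction of the answers disagree with $\bar y$, it returns a minimizer of $R_{\bar y}$. Otherwise it runs any learner that is $(\epsilon/3,\delta/2)$-correct on all laws.

Under an arbitrary law, let $D$ be the probability that an answer disagrees with $\bar y$. The risk differs from $R_{\bar y}$ by at most $D$ everywhere, so the minimizer of $R_{\bar y}$ is $2D$-optimal. If $D>\epsilon/6$, a Chernoff bound shows that the test passes with probability at most $\delta/2$. The competitor is therefore $(\epsilon/3,\delta)$-correct. Under $\eta$ we have $D=\kappa$, and by Markov's inequality the test passes with probability at least $3/4$.

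*Part 2.* Put $\beta=100\epsilon\le1/4$ and draw $\omega\in\{\pm1\}^d$ uniformly. In block $j$, draw the $\bar y_i$ independently with mean $\beta\omega_j$. Reveal $\bar y_i$ whenever $x_i$ is queried, which can only help the learner.

Let $P_\omega$ be the distribution of the transcript, and let $\omega^j$ be $\omega$ with coordinate $j$ flipped. Each newly queried point contributes divergence $\beta\log\frac{1+\beta}{1-\beta}\le3\beta^2$ for its own block only. Hence $\sum_j\mathrm{KL}(P_\omega\|P_{\omega^j})\le3\beta^2B$.

Let $F$ be the fraction of coordinates with $\omega_j\hat h_j\le0$. By the inequalities of Pinsker and Jensen,

$$\mathbb EF\ge\tfrac12\Big(1-\sqrt{3\beta^2B/(2d)}\Big)\ge\tfrac38 .$$

It follows that $\Pr(F\ge1/8)\ge2/7$.

Let $\bar\mu_j$ be the mean of $\eta$ over block $j$. If the blocks are large enough, then with probability at least $0.99$ we have $\omega_j\bar\mu_j\ge\beta/2$ for all $j$. In that case

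$$\mathcal E_\eta(\hat h)=\frac1{2d}\sum_j\big(|\bar\mu_j|-\bar\mu_j\hat h_j\big)\ge\frac{\beta F}4 .$$

So the excess risk is at least $\beta/32>3\epsilon$ with probability at least $2/7-0.01>1/4$. Some fixed $\bar y$ attains this probability. $\square$

For constant $\delta$, this shows that $d/\gamma^2$ in Theorem 3 is optimal up to the factor $\Lambda$. Taking $\kappa=0$ shows that the product $d\,m^2$ in Theorem 5(b) is optimal in the same sense. Taking $\epsilon$ and $\kappa$ constant shows that the factor $d$ cannot be removed from Theorem 5(a).

## 6 Discussion

For convex losses and binary labels, the budget needed on an instance is governed by how much label contamination its solution tolerates. One efficient algorithm attains this budget up to $\tilde O(d)$ under constant noise. In general it attains it up to $\tilde O(d)$, a square, and a factor 3 in accuracy. We have not tried to optimize the constants, which are far too large for practical use.

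Three questions remain open. Can a learner stop by itself and certify its answer within the same bounds? Is the full factor $d$ needed in Theorem 5(a) when $m^*$ is much larger than $1/\kappa$? And what replaces Lemma 1 for large label sets, where the set of contaminations is no longer centrally symmetric?
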